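# Asking Twice: Byzantine-Robust Learning under Unlimited Identity Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Byzantine-robust learning weaken when the faulty workers change identity. The best existing method keeps the rate of the static setting for about $\sqrt T$ changes in $T$ rounds, and convergence can be impossible when identities change in every round. These results assume that each sample is used once. We ask what happens if the server can have a worker *recompute* a gradient on one of its own stored, private samples. We show that the number of changes then disappears from the rate. Our method, ReBRO, attains the non-convex rate $\tilde O(\sqrt{(\delta+1/m)/T})$ with $m$ workers, any Byzantine fraction $\delta<1/2$, and arbitrarily many changes. It needs only bounded variance and uses no shared data. Under bounded noise, $\delta$ improves to $\delta^2$. We prove that both rates are optimal up to logarithmic factors among all algorithms, and that about $\sqrt T$ changes already force them. The damage done by switching therefore stops growing at the point where it previously began to show.

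## 1 Introduction

A server that trains a model on many machines must expect some of them to return arbitrary messages. Such *Byzantine* workers can hide a bias inside the sampling noise, so successful defenses average each worker's messages over time (Alistarh et al., 2018; Allen-Zhu et al., 2021; Karimireddy et al., 2021). This works as long as most workers have a clean record. A fault that moves between machines can spoil every record.

Dorfman et al. (2024) quantified this difficulty. Their method, DynaBRO, bounds the average squared gradient norm by $\tilde O(\sqrt{\gamma/T}+\gamma S/T)$, where $\gamma=\delta+1/m$ and $S$ counts the rounds containing an identity change. The second term takes over near $S=\sqrt T$ and does not vanish when $S$ is proportional to $T$.

Moving has a cost for the adversary that this analysis does not use. A worker that has been released is honest again, and it can contradict what was said in its name. To find out, the server only has to repeat a question. We call this *replay*. It is available whenever workers compute on a stored dataset that faults leave intact. Our question is:

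> *How much can identity switching hurt if a worker can be asked for the same stochastic gradient twice?*

We answer it up to logarithmic factors. In Section 3, we show that repeating the questions of a mini-batch in random order confines a switching adversary to the error of a static one. In Section 4, we derive convergence bounds that do not depend on $S$. They also cover heterogeneous data and, through multi-level Monte Carlo (MLMC), convex objectives. In Section 5, we prove a matching non-convex lower bound. We also show that our two modelling conditions are needed: samples can be replayed, and the faulty set of a round is chosen before that round's question is known.

## 2 Preliminaries and Related Work

### 2.1 Problem Formulation and Assumptions

Worker $i\in[m]$ has a distribution $\mathcal D_i$ and an objective $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi)$, with $\mathbb E\nabla F(x;\xi)=\nabla f_i(x)$. We minimize $f=\frac1m\sum_i f_i$. We assume that $\nabla f$ is $L$-Lipschitz and that $f(0)-\inf f\le\Delta$. The problem is *homogeneous* if all $\mathcal D_i$ coincide.

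Worker $i$ owns samples $\xi_{i,1},\xi_{i,2},\ldots\sim\mathcal D_i$, and all samples are independent. The server never sees them. It can *open* new samples and afterwards refer to them by index. A round consists of one gradient evaluation per worker:

1. The adversary chooses a set $\mathcal B_t$ of at most $\delta m$ workers, where $\delta<1/2$. It knows the problem, the algorithm, all earlier messages and all opened samples.
2. The server may open new samples. It then sends each worker a point $x$ and the index $k$ of an opened sample, possibly chosen at random.
3. Worker $i\notin\mathcal B_t$ returns $\nabla F(x;\xi_{i,k})$. The adversary sees all questions and honest answers, and then chooses the answers of $\mathcal B_t$.

The server knows who sent each answer, and faults do not alter stored samples. A *switch* is a round with $\mathcal B_t\ne\mathcal B_{t-1}$. An algorithm that never repeats an index is an ordinary stochastic gradient method.

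If $\mathcal D_i$ is uniform on a finite dataset, the server opens a sample by drawing a random position. In that case our upper bounds hold even if the adversary knows every dataset in full.

We use one of two noise conditions.

**Assumption 2.1 (Bounded variance).** For all $x$ and $i$, we have $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla F(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$. Moreover, $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 2.2 (Bounded noise).** The problem is homogeneous, so $\zeta=0$, and $\|\nabla F(x;\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$.

**Notation.** We write $\log$ for the binary logarithm, and $\tilde O,\tilde\Theta$ hide logarithmic factors. Throughout,
$$\omega=\tfrac12-\delta,\qquad \bar\delta=\frac{\delta}{1-\omega}\le2\delta,\qquad \kappa=\frac{2\bar\delta}{1-2\bar\delta}=\frac{4\delta}{1-2\delta}.$$

**Table 1.** Homogeneous non-convex rates with $S$ switches. We omit logarithms and the dependence on $L,\Delta,\sigma,\omega$.

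| Method | Replay | Bounded variance | Bounded noise |
|---|---|---|---|
| Worker momentum, $S=0$ | no | $\sqrt{(\delta+1/m)/T}$ | same |
| DynaBRO (median-filtered) | no | not covered for $S>0$ | $\sqrt{(\delta^2+1/m)/T}+S/T$ |
| **ReBRO, any $S$** | yes | $\sqrt{(\delta+1/m)/T}$ | $\sqrt{(\delta^2+1/m)/T}$ |
| **Lower bound, $S\gtrsim\sqrt T$** | allowed | $\sqrt{(\delta+1/m)/T}$ | $\sqrt{(\delta^2+1/m)/T}$ |

### 2.2 Related Work

**Moving faults.** Mobile adversaries originate in cryptography (Ostrovsky and Yung, 1991). Karimireddy et al. (2021) showed that methods which ignore worker identities have an error floor, and this gives the impossibility result for per-round switching. The closest work is Dorfman et al. (2024), from whom we take the dynamic setting and the idea of applying MLMC after aggregation. Turan et al. (2021) aggregate robustly over time and then across workers, including in a variant with a fixed local batch. Their faults follow Markov chains, and they prove convergence to a neighborhood of a solution. Our schedule is adversarial, and our homogeneous error tends to zero.

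**Redundant computation.** Chen, Wang et al. (2018), Gupta and Vaidya (2019), and Gorbunov et al. (2022) check a gradient by having *another* machine compute it, which requires shared data. We compare a worker only with itself.

**Lower bounds.** Alistarh et al. (2018) give lower bounds for static convex problems. Arjevani et al. (2023) prove the fault-free non-convex bound $\Omega(L\Delta\sigma^2/\epsilon^4)$. Shi et al. (2025) obtain a term $\delta L\Delta\sigma^2/\epsilon^4$ for methods that see the workers only through a worst-case robust aggregator. Our bound allows the server to use all messages in any way and to replay samples.

## 3 Warm-up: One Mini-Batch under Unlimited Switching

Fix a point $x$ and $n$ newly opened samples per worker, numbered $1,\ldots,n$. Write
$$v_{i,k}=\nabla F(x;\xi_{i,k}),\qquad v_i=\frac1n\sum_kv_{i,k},\qquad \bar v=\frac1m\sum_iv_i.$$
We want to estimate $\bar v$ with squared error of order $\delta\sigma^2/n$.

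### 3.1 Motivation

If each sample is requested once, the adversary can falsify a $\delta$-fraction of every worker's batch. The resulting bias does not shrink with $n$. Repeating the requests in a known order does not help, because the adversary can return whenever a falsified sample is due.

With a random order, the adversary cannot time its return. To win a majority vote on even one sample, it must hold the worker for about half of the rounds. It can afford this for about $2\delta m$ workers, and all other batches are recovered exactly.

This argument handles $\delta<1/4$. To reach $1/2$, we use the fact that a narrowly won vote is visible to the server, and we discount such workers. This is the principle of generalized minimum distance decoding (Forney, 1966).

### 3.2 Random Replay

> **Algorithm 1: Replay$(x,n)$**, with repetition parameter $r$
>
> 1. Open $n$ new samples at every worker.
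> 2. For $t=1,\ldots,nr$, draw $K_t$ uniformly from $[n]$ and send $(x,K_t)$ to all workers.
> 3. Let $y_{i,k}$ be a most frequent answer of worker $i$ to index $k$, or $0$ if $k$ was never drawn. Among these answers, let $M_{i,k}$ be the number equal to $y_{i,k}$ minus the number of the others.
> 4. Set $y_i=\frac1n\sum_ky_{i,k}$. Let $w_i$ be $\min_kM_{i,k}/((1-\omega)r)$, truncated to $[0,1]$.
> 5. Aggregate the pairs $(y_i,w_i)$ by Option 1 or Option 2 below.

Let $\beta_i$ be the fraction of these $nr$ rounds in which worker $i$ is Byzantine, so that $\sum_i\beta_i\le\delta m$. Define the *discrepancy*
$$e_i=\begin{cases}(1-w_i)/2,&y_i=v_i,\\(1+w_i)/2,&y_i\ne v_i.\end{cases}$$
A fully trusted correct value has discrepancy $0$, a discarded value has $1/2$, and a fully trusted wrong value has $1$. The next lemma says that the adversary pays for discrepancy with time spent on the worker.

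**Lemma 3.1.** *With probability at least $1-mne^{-\omega^2r/3}$, every worker satisfies $e_i\le\beta_i/(1-\omega)$. In particular, $\sum_ie_i\le\bar\delta m$.*

### 3.3 Aggregation with Confidence Weights

**Option 1** is a weighted form of the trimmed mean (Yin et al., 2018). In each coordinate separately, set
$$\hat\Phi(z)=\frac1m\sum_i\Big(\frac{1-w_i}2+w_i\mathbf 1\{y_i\le z\}\Big),\qquad \hat Q(s)=\inf\{z:\hat\Phi(z)\ge s\}.$$
Thus the weight withheld from a worker is split equally between $-\infty$ and $+\infty$. Return
$$\mu=\frac1{1-2\bar\delta}\int_{\bar\delta}^{1-\bar\delta}\hat Q(s)\,ds,$$
or $0$ if this is not finite.

**Option 2** adds one step of centered clipping (Karimireddy et al., 2021). Given $R$, let $\mathrm{clip}$ be the projection onto the ball of radius $\lambda=(2+\sqrt\kappa)R$ about the origin. Return
$$\mu'=\mu+\frac1m\sum_iw_i\,\mathrm{clip}(y_i-\mu).$$

**Lemma 3.2.** *If $\sum_ie_i\le\bar\delta m$, then*
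$$\|\mu-\bar v\|^2\le\frac\kappa m\sum_i\|v_i-\bar v\|^2.$$
*If also $\|v_i-\nabla f(x)\|\le R$ for all $i$, then $\|\mu'-\bar v\|\le4\delta\lambda$.*

The first inequality has the form of the static robustness criterion of Allouah et al. (2023), with a coefficient of the same optimal order $\delta/(1-2\delta)$. It holds although every worker may have lied during the batch.

## 4 ReBRO: Replay-Based Byzantine-Robust Optimization

Fix a budget of $T$ rounds and a confidence level $p\in(0,1)$. Set
$$\Lambda=\ln(3mT/p),\qquad r=\lceil3\Lambda/\omega^2\rceil,\qquad R=\sigma\sqrt{2\Lambda/n}.$$
We use Option 1 under Assumption 2.1 and Option 2 under Assumption 2.2. Accordingly, define
$$\nu^2=2\sigma^2\Big(\frac1m+\kappa\Big)\qquad\text{or}\qquad \nu^2=2\sigma^2\Big(\frac1m+32(2+\sqrt\kappa)^2\Lambda\,\delta^2\Big).$$

**Lemma 4.1.** *Condition on the history before a call to Replay$(x,n)$. There is a random vector $\tilde g$ that equals the output with probability at least $1-np/T$ and satisfies*
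$$\mathbb E\|\tilde g-\nabla f(x)\|^2\le\nu^2/n+2\kappa\zeta^2.$$

> **Algorithm 2: ReBRO**
>
> 1. Set $T'=\lfloor T/r\rfloor$, $\;n=\min\{T',\,1+\lfloor\nu\sqrt{T'/(L\Delta)}\rfloor\}$, $\;N=\lfloor T'/n\rfloor$, and $x_1=0$.
> 2. For $s=1,\ldots,N$, set $x_{s+1}=x_s-\frac1L\,\mathrm{Replay}(x_s,n)$.
> 3. Return $\hat x$ drawn uniformly from $x_1,\ldots,x_N$.

**Theorem 4.2.** *Let $T\ge r$. ReBRO uses at most $T$ rounds. Against any adversary, with any number of switches, there is an event $\mathcal E$ of probability at least $1-p$ such that*
$$\mathbb E\big[\|\nabla f(\hat x)\|^2\mathbf 1_{\mathcal E}\big]\le5\nu\sqrt{\frac{L\Delta}{T'}}+\frac{4L\Delta+\nu^2}{T'}+2\kappa\zeta^2.$$

*Proof sketch.* Replacing each output by the vector $\tilde g$ of Lemma 4.1 changes the run with probability at most $p$. The modified run is gradient descent with a known mean squared error. We then balance the batch size against the number of steps. See Appendix B. ∎

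The last term vanishes for homogeneous data. Otherwise, for $\delta$ bounded away from $1/2$, it has the order $\delta\zeta^2$ of the known static error floor (Karimireddy et al., 2022). For smooth convex objectives, Theorem B.1 combines Replay with MLMC and gives excess loss $\tilde O(D\nu/\sqrt T+LD^2/T)$ on a domain of diameter $D$, again for any number of switches.

**Temporary majorities.** The proofs use only that $\sum_i\beta_i\le\delta m$ in each call. Individual rounds may have a Byzantine majority.

**Fast switching is the easy case.** On the event of Lemma 3.1, every worker with $\beta_i<\frac14+\frac\delta2$ has $y_i=v_i$. An adversary that spreads its time evenly over the workers therefore changes none of the decoded batch gradients.

## 5 Optimality and Necessity

Replay might conceivably give still better rates, since the server can audit old answers after the adversary has left. We show that it cannot. Let $q=1$ under Assumption 2.1 and $q=2$ under Assumption 2.2.

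**Theorem 5.1.** *There is a numerical constant $c>0$ for which the following holds whenever $0<\epsilon^2\le cL\Delta$. Suppose a $T$-round algorithm, $T\ge1$, returns $\hat x$ with $\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\ge3/4$ on every homogeneous instance, in every dimension. Suppose it does so against every adversary whose sets $\mathcal B_t$ are drawn before training and switch at most $L\Delta/\epsilon^2$ times. Then*
$$T\ge c\,\frac{L\Delta}{\epsilon^2}\left[1+\frac{\sigma^2}{\epsilon^2}\left(\frac1m+\Big(\frac{\delta}{\log(2mT)}\Big)^q\right)\right].$$

*Proof sketch.* To reach a stationary point, the algorithm must find about $L\Delta/\epsilon^2$ hidden sign vectors, one after another. Each has logarithmic length. This is long enough to prevent guessing. It is also short enough for a single Byzantine set to make all candidates look alike for about $\delta^q\sigma^2/\epsilon^2$ rounds. That set answers replays consistently and then hands over to a new one. Its lies can now be exposed, but they carry no information about the next vector. See Appendix C. ∎

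Theorem 4.2 with $p=1/8$ and Markov's inequality give the matching upper bound.

**Corollary 5.2.** *Let $\delta$ be bounded away from $1/2$, and let $\epsilon^2\le cL\Delta$. For every switch budget $S\ge L\Delta/\epsilon^2$, including $S=\infty$, the minimax number of rounds for homogeneous problems is*
$$\tilde\Theta\left(\frac{L\Delta}{\epsilon^2}+\Big(\delta^q+\frac1m\Big)\frac{L\Delta\sigma^2}{\epsilon^4}\right).$$

For fixed problem parameters, $L\Delta/\epsilon^2=\tilde\Theta(\sqrt T)$. The new part of Theorem 5.1 is the term involving $\delta$. Its proof uses switches, so it makes no claim about static adversaries.

Finally, neither condition of our model can be dropped.

**Proposition 5.3.** *Let $\delta m\ge6\ln(8T)$. Suppose that either (a) the algorithm never repeats an index, or (b) the adversary may choose $\mathcal B_t$ after seeing the questions and samples of round $t$. Then there are an adversary and a one-dimensional quadratic satisfying Assumption 2.2 for which $|f'(\hat x)|\ge\delta\sigma/4$ with probability at least $3/8$.*

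Part (a) is a version of the argument of Karimireddy et al. (2021), included for comparison.

## 6 Conclusion and Future Work

The error floor caused by identity switching disappears when workers can recompute their own stochastic gradients. A logarithmic number of repetitions suffices for every $\delta<1/2$, and the resulting non-convex rates are optimal up to logarithmic factors.

Our study is theoretical, and some questions remain. The logarithmic gap between our bounds is open. The decoder needs reproducible gradient computations and stores the answers for a whole batch, so a more economical version would be useful. It would also be interesting to find the rate when the adversary learns the question early in only a limited number of rounds.

## Appendix Outline

Appendix A analyzes a single call to Replay. Appendix B proves the non-convex and convex convergence bounds. Appendix C proves Theorem 5.1, and Appendix D proves Proposition 5.3.

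## A Properties of the Replay Estimator

We use two standard inequalities for martingale differences $X_t$.

- **Freedman (1975).** If $|X_t|\le1$ and the conditional variances sum to at most $v$, then $\mathbb P(\sum_tX_t\ge a)\le\exp(-a^2/(2v+2a/3))$.
- **Pinelis (1994).** If the $X_t$ are Euclidean vectors with $\|X_t\|\le\sigma$, then $\mathbb P(\|\sum_{t\le n}X_t\|>\sigma\sqrt{2n\Lambda})\le2e^{-\Lambda}$.

**Proof of Lemma 3.1.** Fix $i$ and $k$. Let $c_t=1$ if worker $i$ is honest in round $t$, and $c_t=-1$ otherwise. Then $\Gamma_{i,k}=\sum_tc_t\mathbf 1\{K_t=k\}$ is the number of honest answers to index $k$ minus the number of Byzantine ones.

Since $c_t$ is fixed before $K_t$ is drawn, the variables $X_t=c_t(1/n-\mathbf 1\{K_t=k\})$ are martingale differences. They satisfy $|X_t|\le1$, have conditional variance at most $1/n$, and sum to $r(1-2\beta_i)-\Gamma_{i,k}$. Apply Freedman's inequality with $v=r$ and $a=\omega r$, and take a union bound. With the stated probability, for all $i$ and $k$,
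$$\frac{\Gamma_{i,k}}{(1-\omega)r}>1-2\alpha_i,\qquad\text{where }\alpha_i=\frac{\beta_i}{1-\omega}.\tag{1}$$

All honest answers to index $k$ agree, so a most frequent answer has at least as many votes as there are honest answers. Hence $M_{i,k}\ge\Gamma_{i,k}$, and (1) gives $w_i\ge1-2\alpha_i$. This proves $e_i\le\alpha_i$ when $y_i=v_i$.

If $y_i\ne v_i$, then $y_{i,k}\ne v_{i,k}$ for some $k$. Every vote for $y_{i,k}$ is Byzantine, so $M_{i,k}\le-\Gamma_{i,k}$. Together with $M_{i,k}\ge\Gamma_{i,k}$, this shows $-\Gamma_{i,k}\ge0$. Therefore
$$w_i\le\frac{-\Gamma_{i,k}}{(1-\omega)r}<2\alpha_i-1,$$
and again $e_i\le\alpha_i$. ∎

**Proof of Lemma 3.2.** Fix a coordinate. Let $\Phi(z)=\frac1m\sum_i\mathbf 1\{v_i\le z\}$, and let $Q$ be its quantile function. The $i$-th summands of $\hat\Phi$ and $\Phi$ differ by $(1-w_i)/2$ if $y_i=v_i$, and by at most $(1+w_i)/2$ in every case. Thus $\sup_z|\hat\Phi(z)-\Phi(z)|\le\bar\delta$, which implies
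$$Q(s-\bar\delta)\le\hat Q(s)\le Q(s+\bar\delta)\qquad\text{for }\bar\delta<s<1-\bar\delta.$$
So $\mu$ lies between the averages of $Q$ over two subintervals of $(0,1)$, each of length $a=1-2\bar\delta$. For any such interval $I$, the Cauchy–Schwarz inequality gives
$$\Big(\frac1a\int_IQ-\bar v\Big)^2=\frac1{a^2}\Big(\int_0^1(\mathbf 1_I-a)(Q-\bar v)\Big)^2\le\frac{1-a}a\cdot\frac1m\sum_i(v_i-\bar v)^2.$$
Since $(1-a)/a=\kappa$, summing over coordinates proves the first claim.

Under the additional hypothesis, $\|v_i-\bar v\|\le2R$ and $\frac1m\sum_i\|v_i-\bar v\|^2\le R^2$. Hence $\|v_i-\mu\|\le\lambda$ for all $i$. Now
$$\mu'-\bar v=\frac1m\sum_i\big(w_i\,\mathrm{clip}(y_i-\mu)-(v_i-\mu)\big).$$
If $y_i=v_i$, clipping is inactive and the $i$-th term has norm at most $(1-w_i)\lambda$. Otherwise its norm is at most $(1+w_i)\lambda$. Both bounds equal $2e_i\lambda$, so $\|\mu'-\bar v\|\le2\bar\delta\lambda\le4\delta\lambda$. ∎

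**Proof of Lemma 4.1.** Say that the call *fails* if $\sum_ie_i>\bar\delta m$ or, for Option 2, if $\|v_i-\nabla f(x)\|>R$ for some $i$. By Lemma 3.1 and Pinelis's inequality, this has probability at most $(mn+2m)e^{-\Lambda}\le np/T$.

Let $\tilde g=\bar v$ if the call fails, and let $\tilde g$ be the output otherwise. Then $\tilde g$ always obeys the relevant bound of Lemma 3.2. The samples are opened after $x$ is fixed, so
$$\mathbb E\|\bar v-\nabla f(x)\|^2\le\frac{\sigma^2}{mn},\qquad \frac1m\sum_i\mathbb E\|v_i-\bar v\|^2\le\frac1m\sum_i\mathbb E\|v_i-\nabla f(x)\|^2\le\frac{\sigma^2}n+\zeta^2.$$
Substituting into $\|\tilde g-\nabla f(x)\|^2\le2\|\tilde g-\bar v\|^2+2\|\bar v-\nabla f(x)\|^2$ proves the claim for both options. ∎

## B Convergence under Unlimited Switching

The *ideal run* replaces the output of every call by $\tilde g$ and faces the same adversary. Let $\mathcal E$ be the event that none of its calls fails. The real and ideal runs coincide on $\mathcal E$. If the expected sum of the batch sizes is at most $T$, then Lemma 4.1 gives $\mathbb P(\mathcal E)\ge1-p$. Our error measures are nonnegative, so it suffices to bound them in the ideal run.

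### B.1 Non-convex Case

**Proof of Theorem 4.2.** The algorithm uses $Nnr\le T$ rounds. Smoothness gives
$$f(x_{s+1})\le f(x_s)-\frac1{2L}\|\nabla f(x_s)\|^2+\frac1{2L}\|\tilde g_s-\nabla f(x_s)\|^2.$$
Summing over $s$ and applying Lemma 4.1,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}N+\frac{\nu^2}n+2\kappa\zeta^2.$$
Since $N\ge T'/(2n)$, the first term is at most $4\nu\sqrt{L\Delta/T'}+4L\Delta/T'$. By the choice of $n$, the second is at most $\nu\sqrt{L\Delta/T'}+\nu^2/T'$. ∎

### B.2 Convex Case

Let $f$ be convex, let $\zeta=0$, and let $\mathcal K$ be a compact convex domain of diameter $D$. Take $N\ge2$ with $rN(1+2\log N)\le T$, and put $J_{\max}=\lfloor\log N\rfloor$.

At a point $x$, compute $g^j=\mathrm{Replay}(x,2^j)$ for $j=0,1,\ldots,J_{\max}$ in this order. *After* each level $j\ge1$, toss a fair coin to decide whether to stop. On stopping at level $J$, return
$$g=g^0+2^J(g^J-g^{J-1}).$$
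If no coin says stop, return $g=g^0$.

This is the estimator of Dorfman et al. (2024), with $J$ revealed gradually. The order matters: an adversary that knew $J$ could bias the two top levels in opposite directions.

**Theorem B.1.** *Run $N$ steps of projected SGD on $\mathcal K$ with this estimator and step size $\eta=\min\{1/(2L),\,D/(\nu\sqrt{28N\log N})\}$. Let $\bar x$ be the average of $x_2,\ldots,x_{N+1}$. The expected number of rounds is at most $T$. Against any adversary, $\mathbb P(\mathcal E)\ge1-p$ and*
$$\mathbb E\big[(f(\bar x)-\min_{\mathcal K}f)\mathbf 1_{\mathcal E}\big]\le7D\nu\sqrt{\frac{\log N}N}+\frac{LD^2}N.$$

*Proof.* Level $j\ge1$ is reached with probability $2^{1-j}$. The expected total batch size per step is therefore $1+2J_{\max}$. This gives the claims about the number of rounds and about $\mathbb P(\mathcal E)$.

Condition on the history before a step of the ideal run. Let $\tilde g^0,\ldots,\tilde g^{J_{\max}}$ be the outputs that would result if no coin said stop. They are independent of the coins, and they agree with the actual outputs at every level that is reached. Hence
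$$\mathbb Eg=\mathbb E\tilde g^0+\sum_{j=1}^{J_{\max}}\mathbb E(\tilde g^j-\tilde g^{j-1})=\mathbb E\tilde g^{J_{\max}},$$
and the bias is at most $\nu\sqrt{2/N}$ by Lemma 4.1. That lemma also gives $\mathbb E\|\tilde g^j-\tilde g^{j-1}\|^2\le6\nu^22^{-j}$, so
$$\mathbb E\|g-\nabla f(x)\|^2\le2\nu^2+2\sum_{j=1}^{J_{\max}}2^j\cdot6\nu^22^{-j}\le14\nu^2\log N.$$

By Lemma A.1 of Dorfman et al. (2024), projected SGD with $\eta\le1/(2L)$, conditional bias at most $B$ and conditional variance at most $V^2$ has expected excess loss at most $D^2/(2N\eta)+\eta V^2+DB$. Substituting our bounds and using $2\sqrt7+\sqrt2<7$ finishes the proof. ∎

## C The Lower Bound

We follow Carmon et al. (2020) in using a chain of hidden directions. The soft projection and the placement of noise at the end of the discovered chain follow Arjevani et al. (2023). Our chain confines each direction to its own small block, which allows a few Byzantine workers to mask all candidates at once. Below, $C,C_1,C_2$ are numerical constants.

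### C.1 The Hard Instance

Write $x=(x_1,\ldots,x_h)\in(\mathbb R^b)^h$. Let $u_1,\ldots,u_h$ be unit vectors in $\mathcal U=\{\pm b^{-1/2}\}^b$.

Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Put $\varphi(z)=\psi(\|z\|^2)^2$. Then $\nabla\varphi(z)$ is a nonpositive multiple of $z$, $\|\nabla\varphi\|^2\le C\varphi$, and $\|\nabla^2\varphi\|\le C$.

Fix a smooth $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,2]$ and constant on $[3,\infty)$. Put $\rho(z)=\chi(\|z\|)z/\|z\|$ and $\rho(0)=0$. Then $\|\rho\|\le3$, and the Jacobian $\nabla\rho$ is symmetric, has norm at most $1$, and is $C$-Lipschitz. None of these constants depends on $b$.

Set $G_0=1$, $G_j=\varphi(x_j-u_j)$ for $j\ge1$, and $s_j=\sum_{l=j}^hG_l$ for $j\ge0$. A sample is $\xi=(z_1,\ldots,z_h)$, where the blocks are independent and $\mathbb Ez_j=u_j$. Define
$$f(x)=\tfrac12\|x\|^2-\sum_{j=1}^hG_{j-1}\big(3+\langle u_j,\rho(x_j)\rangle\big),$$
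$$F(x;\xi)=f(x)-\sum_{j=1}^hG_{j-1}e^{-s_j}\langle z_j-u_j,\rho(x_j)\rangle.$$
Then $\mathbb EF=f$. Let $F^{[j]}$ be obtained from $F$ by replacing $G_j,\ldots,G_h$ with $0$.

**Lemma C.1.**

1. *$\nabla f$ is $C_1$-Lipschitz, and $f(0)-\inf f\le6h$.*
2. *If $\|x_h-u_h\|\ge1/2$, then $\|\nabla f(x)\|>1/4$.*
3. *There are weights $\pi_j(x)\ge0$ with sum at most $4$ such that $\|\nabla F(x;\xi)-\nabla f(x)\|^2\le C\sum_j\pi_j(x)\|z_j-u_j\|^2$.*
4. *$F^{[j]}$ depends only on $x$, $u_1,\ldots,u_{j-1}$ and $z_1,\ldots,z_j$. If $\|x_l-u_l\|\ge1/2$ for all $l\ge j$, then $\nabla F(x;\xi)=\nabla F^{[j]}(x;\xi)$.*

*Proof.* (1) Each summand of $f$ lies in $[0,6]$, has Hessian of norm at most $C$, and involves at most two consecutive blocks. Summands of equal parity involve disjoint blocks. Both claims follow.

(2) Let $j$ be the first index with $\|x_j-u_j\|>1/4$. Then $G_{j-1}=1$, so
$$\nabla_{x_j}f=x_j-\nabla\rho(x_j)u_j-a\nabla\varphi(x_j-u_j),$$
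where $a=3+\langle u_{j+1},\rho(x_{j+1})\rangle\ge0$, or $a=0$ if $j=h$. If $\|x_j\|\le2$, this is $x_j-u_j$ times a scalar that is at least $1$. If $\|x_j\|>2$, the last term vanishes and the norm exceeds $1$.

(3) Put $d_j=\|z_j-u_j\|$, $a_j=\langle z_j-u_j,\rho(x_j)\rangle$ and $\pi_j=G_{j-1}e^{-s_j/2}$. Since $s_{j-1}-s_j=G_{j-1}\le1$,
$$\sum_j\pi_j\le\sqrt e\sum_j\int_{s_j}^{s_{j-1}}e^{-s/2}\,ds\le2\sqrt e<4.$$
We have $|a_j|\le3d_j$, $\|\nabla a_j\|\le d_j$, and
$$\nabla f-\nabla F=\sum_ja_je^{-s_j}\nabla G_{j-1}+\sum_jG_{j-1}e^{-s_j}(\nabla a_j-a_j\nabla s_j).$$
The vectors $\nabla G_l$ lie in different blocks and satisfy $\|\nabla G_l\|^2\le CG_l$. So the first sum has squared norm at most $C\sum_j\pi_jd_j^2$, and also $\|\nabla s_j\|^2\le Cs_j$. The second sum therefore has norm at most
$$C\sum_jG_{j-1}e^{-s_j}(1+\sqrt{s_j})\,d_j\le C\sum_j\pi_jd_j.$$
Finally, $(\sum_j\pi_jd_j)^2\le4\sum_j\pi_jd_j^2$.

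(4) In $F^{[j]}$, all terms with index above $j$ vanish. Since $s_j$ becomes $0$, the two terms with index $j$ combine to $-G_{j-1}(3+\langle z_j,\rho(x_j)\rangle)$, in which $u_j$ does not appear. At the stated points, $G_l$ and $\nabla G_l$ vanish for all $l\ge j$, so the gradients agree. ∎

**The noise.** Fix $A\ge1$. Each coordinate of $z_j$ is the corresponding coordinate of $u_j$ times an independent copy of a mean-one variable $\theta$:

- For $q=1$, $\theta=A^2$ with probability $A^{-2}$, and $\theta=0$ otherwise.
- For $q=2$, $\theta=\pm A$ with probabilities $(1\pm1/A)/2$.

Then $\mathbb E\|z_j-u_j\|^2\le A^2$ in the first case, and $\|z_j-u_j\|\le2A$ in the second. By Lemma C.1(3), the relevant assumption holds with noise level $C_2A$. If $A=1$, there is no noise.

Let $\tau(\ell)$ be the total variation distance between $\ell$ independent copies of $\theta$ and $\ell$ independent copies of $-\theta$. Then
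$$\tau(\ell)\le(\ell/A^2)^{1/q}.\tag{2}$$
For $q=1$, this is a union bound over nonzero entries. For $q=2$, one copy has Hellinger affinity $\sqrt{1-A^{-2}}$, so $\tau(\ell)^2\le1-(1-A^{-2})^\ell\le\ell/A^2$.

### C.2 Hiding One Block

Let $P_u^\ell$ be the law of $\ell$ independent copies of $z_j$ when $u_j=u$. A *table* has one row of $\ell$ such vectors for each worker. Honest rows are independent with law $P_u^\ell$. The next lemma is a many-hypothesis form of the usual contamination argument (see Chen, Gao and Ren, 2018).

**Lemma C.2.** *Suppose $\tau(m\ell)\le1/16$ or $b\tau(\ell)\le\delta/2$. One can draw a set $\mathcal B$ with $|\mathcal B|\le\delta m$, and fake rows for its members, independently of the honest rows given $u$, with the following property. If $u$ is uniform on $\mathcal U$, every function $\hat u$ of the resulting table satisfies*
$$\mathbb P(\|\hat u-u\|<1/2)\le2e^{-b/16}.$$

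*Proof.* Let $Z(\ell)=\sum_y\max_uP_u^\ell(y)$, where $y$ ranges over rows. The sum and the maximum both factor over the $b$ coordinates, so
$$Z(\ell)=(1+\tau(\ell))^b\le e^{b\tau(\ell)}.$$
The probability law $\mathbb Q^\ell=\max_uP_u^\ell/Z(\ell)$ does not depend on $u$.

If $\tau(m\ell)\le1/16$, take $\mathcal B=\emptyset$. The table has law $P_u^{m\ell}\le e^{b/16}\mathbb Q^{m\ell}$.

Otherwise, write $Z=Z(\ell)$. Since $\mathbb Q^\ell\ge P_u^\ell/Z$, there is a probability law $R_u$ with
$$\mathbb Q^\ell=Z^{-1}P_u^\ell+(1-Z^{-1})R_u.$$
Put each worker in $\mathcal B$ independently with probability $1-Z^{-1}\le\ln Z\le\delta/2$, and draw fake rows independently from $R_u$. The table then has law $(\mathbb Q^\ell)^{\otimes m}$. By Markov's inequality, $|\mathcal B|\le\delta m$ with probability at least $1/2$. We draw $\mathcal B$ conditioned on this event, so the law of the table is at most $2(\mathbb Q^\ell)^{\otimes m}$.

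In both cases, the law of the table given $u$ is at most $2e^{b/16}$ times a law that does not depend on $u$. Any two elements of $\mathcal U$ at distance less than $1/2$ from a fixed point differ in fewer than $b/4$ coordinates. By Hoeffding's inequality, such elements form at most an $e^{-b/8}$ fraction of $\mathcal U$. Multiplying the two bounds proves the lemma. ∎

### C.3 Proof of Theorem 5.1

**Scaling.** Set
$$h=\Big\lfloor\frac{L\Delta}{96C_1\epsilon^2}\Big\rfloor,\qquad A=\max\Big\{1,\frac{\sigma}{4C_2\epsilon}\Big\},\qquad b=\lceil16\ln(8mTh)\rceil.$$
For $c$ small enough, $h\ge1$. Replace $F$ by
$$x\mapsto\frac{16C_1\epsilon^2}L\,F\Big(\frac{Lx}{4C_1\epsilon};\xi\Big).$$
This multiplies gradients by $4\epsilon$. The rescaled instance is $L$-smooth, has initial gap at most $\Delta$, and has noise level at most $\sigma$. We continue in the original units. By Lemma C.1(2), the algorithm fails whenever $\|\hat x_h-u_h\|\ge1/2$.

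**The adversary.** Let
$$\ell=\Big\lfloor A^2\max\Big\{\frac1{16^qm},\Big(\frac\delta{2b}\Big)^q\Big\}\Big\rfloor.$$
By (2), Lemma C.2 applies. The value $\ell=0$ is allowed.

Suppose for contradiction that $T+1\le h(\ell+1)$. Divide time into $h$ stages of $\ell+1$ rounds, and regard $\hat x$ as a question in round $T+1$. Draw $u_1,\ldots,u_h$ independently and uniformly from $\mathcal U$. For each $j$, draw a set and fake rows as in Lemma C.2. This set is Byzantine throughout stage $j$, so there are fewer than $h\le L\Delta/\epsilon^2$ switches.

During stage $j$, a Byzantine worker computes gradients correctly with one change. For $a\le\ell$, it replaces block $j$ of the $a$-th distinct sample requested from it in this stage by the $a$-th entry of its fake row. It uses the same replacement whenever that sample is requested again in the stage.

**An auxiliary run.** Consider the run in which all answers in stage $j$ are computed from $F^{[j]}$ in place of $F$. Call a question $x$ in stage $j$ *lucky* if $\|x_l-u_l\|<1/2$ for some $l\ge j$. If the auxiliary run has no lucky question, then by Lemma C.1(4) it coincides with the real run, and the algorithm fails.

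Fix the coins of the algorithm. Let $W_j$ consist of $u_j$, block $j$ of all stored samples, and the set and fake rows of stage $j$. The variables $W_1,\ldots,W_h$ are independent. Before stage $j$, the auxiliary run depends only on $W_1,\ldots,W_{j-1}$. Condition on these.

Given $u_j$, the stored copies of block $j$ are i.i.d., and they remain so when read at distinct, adaptively chosen indices. We may therefore draw each honest worker's row in advance and assign its $a$-th entry to the $a$-th distinct index requested in the stage. Every question of stage $j$ is preceded by at most $\ell$ rounds of that stage. It is thus a function of the table in Lemma C.2.

It follows that a question in stage $j$ has $\|x_j-u_j\|<1/2$ with probability at most $2e^{-b/16}$. For $l>j$, it is independent of $u_l$, so the corresponding probability is at most $e^{-b/8}$. There are at most $2mT$ questions, including $\hat x$. A lucky one occurs with probability at most
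$$4mTh\,e^{-b/16}\le\tfrac12.$$
For some fixed $u_1,\ldots,u_h$, the algorithm therefore fails with probability at least $1/2$, a contradiction.

**Conclusion.** We have shown that
$$T\ge h(\ell+1)\ge h\max\Big\{1,\ \frac{A^2}{256m},\ A^2\Big(\frac\delta{2b}\Big)^q\Big\}.$$
In particular $h\le T$, so $b\le C\log(2mT)$. Substituting the values of $h$ and $A$ gives the theorem. ∎

## D When Replay Is Unavailable or Anticipated

**Proof of Proposition 5.3.** Put $a=\sigma/2$ and $\theta=\delta/2$. For $s\in\{\pm1\}$, let $\xi=sa$ with probability $(1+\theta)/2$, and $\xi=-sa$ otherwise. Let $F(x;\xi)=Lx^2/2-\xi x$. Assumption 2.2 holds, and $f_s'(x)=Lx-s\theta a$. Every $x$ satisfies $|f_s'(x)|\ge\theta a=\delta\sigma/4$ for at least one sign $s$.

We first ignore the constraint $|\mathcal B_t|\le\delta m$.

(a) In each round, make each worker Byzantine independently with probability $\theta/(1+\theta)$, and let it answer as if $\xi=-sa$. Since no index is repeated, each answer corresponds to an independent uniform element of $\{\pm a\}$.

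(b) Generate each sample from a uniform $\xi'\in\{\pm a\}$ and an independent mark of probability $\theta$. Set $\xi=sa$ if the sample is marked, and $\xi=\xi'$ otherwise. This gives the correct law, and the adversary can draw $\xi'$ and the mark from their conditional law given $\xi$. In each round it corrupts the workers whose requested sample is marked, and it answers with $\xi'$. The server's view depends only on the values $\xi'$ and its own coins. It is therefore independent of the marks.

In both cases, the law of $\hat x$ does not depend on $s$. For one of the signs, $|f_s'(\hat x)|\ge\delta\sigma/4$ with probability at least $1/2$.

In both cases, $|\mathcal B_t|$ is also binomial with mean at most $\delta m/2$. By the Chernoff bound, it exceeds $\delta m$ in some round with probability at most $Te^{-\delta m/6}\le1/8$. An adversary that stops attacking at the first such round is admissible, and it succeeds with probability at least $3/8$. ∎
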